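\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\title[Neuron exchange finds near-best networks]
{Neuron Exchange Finds Near-Best Shallow $\mathrm{ReLU}^k$ Networks on the Sphere, with an Application to Critical Besov Classes}
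\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shallow neural networks, instance optimality, local search, greedy algorithms, nonlinear $n$-term approximation, Besov spaces}
\subjclass[2020]{41A46, 41A25, 46E35, 65D15}

\begin{document}

\begin{abstract}
Fix $d\ge2$, $k\ge1$ and $0\le m\le k$. We consider shallow $\operatorname{ReLU}^k$ networks on $\Sph^d$, with a free polynomial part, under an energy that is smooth and strongly convex in $H^m$. Suppose that a network of width $N\ge Cn$ cannot be improved by exchanging $R$ neurons and refitting the outer coefficients. We prove that its excess energy is at most $1+Cn/N$ times the best possible at width $n$. Here $R$ depends only on $d$ and $k-m$, and $C$ only on $d,k,m$ and the condition number of the energy. No regularity of the target, bound on the coefficients, or separation of the neurons is required. Repeated exchanges, each involving a search in $Rd$ variables, approach this bound geometrically from any start. For $k-m\le1$ we obtain $R=k-m+2$, and no smaller value works.

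We apply this to Wang's sharp exponent for the critical Besov class $B^{k_0+d/p}_{p,q}$ on a bounded Lipschitz domain, where $d\ge3$, $0<p<1$, $0<q\le1$ and $m\le k_0$. With an extension penalty added to the energy, exchange attains every smaller exponent, provided that $k$ exceeds $k_0$ by an explicit amount. The orthogonal greedy algorithm in $H^m$, with free polynomial part, falls short by a power of the width for every $k\ge k_0$ when $p>(d-1)/(2k_0-2m+d)$. Our bounds count steps, not arithmetic operations.
\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

The theory of adaptive finite elements has two parts. One determines the error of the best mesh of a given size. The other shows that an algorithm, by refining and possibly coarsening, finds a mesh that is nearly as good \cite{BDD,Stevenson}. In its strongest form, known as instance optimality, the second part holds for each solution and each mesh size separately \cite{DKS}.

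For shallow $\operatorname{ReLU}^k$ networks the first part is well developed \cite{SX24,MSX}. In particular, Wang \cite{Wang} determined the exponent of best $n$-term approximation on critical Besov classes and showed that it exceeds the exponent of isotropic finite elements of the same degree. That paper stresses that its result is only a benchmark for training. It leaves open whether a greedy method reaches the benchmark and, more generally, whether the second part of the finite element theory has a counterpart for networks.

The difficulty is that the dictionary is a continuum. Nearby neurons are almost collinear, and good networks may contain clusters of neurons with large cancelling coefficients. The incoherence and restricted isometry conditions under which sparse approximation algorithms are usually compared with best approximation therefore fail.

We prove instance optimality on the sphere for a simple method that works at fixed width: insert a bounded number of neurons, then remove the least useful ones. Two inequalities drive the proof. A bounded number of new neurons always recovers a fraction $c/n$ of what any $n$ new neurons could gain. In a network of width $N\gg n$, some neuron can always be removed at a cost of $C/N$ times the sum of the current energy and the best energy of width $n$. Both hold for arbitrary configurations of neurons. We then return to bounded domains and to the benchmark of \cite{Wang}.

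\subsection{Notation and statement of the main results}

Let $d\ge2$, $k\ge1$ and $0\le m\le k$ be integers, and let $\sigma_k(t)=\max\{t,0\}^k$. Put
\[
 \kappa=k-m,\qquad \beta=\kappa+\frac12,\qquad a=\beta+\frac d2,\qquad
 \gamma=\frac ad,\qquad D=\binom{d+\kappa}{d}.
\]
Thus $D$ is the dimension of the space $\Pi_\kappa$ of polynomials of degree at most $\kappa$ on $\R^d$. The number of neurons to be exchanged is
\[
 R=\begin{cases}\kappa+2,&\kappa\le1,\\ D,&\kappa\ge2.\end{cases}
\]
In all cases $R\ge\kappa+2$. Constants implicit in $\lesssim$ and $\simeq$ do not depend on widths, scales, or the positions of neurons.

For $\theta,\xi\in\Sph^d$ let $g_\theta(\xi)=\sigma_k(\theta\cdot\xi)$. Let $\cP$ be the space of homogeneous polynomials of degree $k$, restricted to $\Sph^d$. Since
\begin{equation}\label{eq:flip}
 g_\theta(\xi)+(-1)^kg_{-\theta}(\xi)=(\theta\cdot\xi)^k,
\end{equation}
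$\cP$ lies in the span of a fixed finite set of neurons. We include it in every network without counting it, and we identify $\theta$ with $-\theta$. For a finite set $X\subset\Sph^d/\pm$ put
\[
 V_X=\cP+\operatorname{span}\{g_\theta:\theta\in X\},\qquad
 \Sigma_n=\bigcup_{|X|\le n}V_X .
\]
Let $\cH$ be the closure of $\bigcup_n\Sigma_n$ in $H^m(\Sph^d)$, with the norm $\|v\|=\|(I-\Delta)^{m/2}v\|_{L^2}$.

\begin{definition}[Admissible energy]
A differentiable function $\cE:\cH\to\R$ is admissible if its minimum is zero and, for some $0<\lambda\le\Lambda$,
\begin{equation}\label{eq:convex}
 \lambda\|w\|^2\le\cE(v+w)-\cE(v)-\cE'(v)w\le\Lambda\|w\|^2
 \qquad\text{for all }v,w .
\end{equation}
We write $v_X$ for its minimizer on $V_X$, and
\[
 e(X)=\cE(v_X),\qquad e_n=\inf_{v\in\Sigma_n}\cE(v).
\]
\end{definition}

The basic example is $\cE(v)=\|u-v\|^2$ with $u\in\cH$, where $e_n$ is the squared best $n$-term error. Another, with $m=0$, is the excess quadratic risk of a bias-free network with standard Gaussian input in $\R^{d+1}$ and any square-integrable target.

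\begin{definition}[Exchange]
Fix a width $N$, and let $|X|\le N$. An $r$-exchange of $X$ is a set $X'$ with $|X'|\le N$, $|X'\setminus X|\le r$ and $|X\setminus X'|\le r$. We call $X$ $r$-stable if $e(X')\ge e(X)$ for every such $X'$. One step of the exchange algorithm is as follows.
\begin{enumerate}[label=(\alph*)]
\item Add a set $Z$ with $|Z|\le R$ for which $e(X)-e(X\cup Z)$ is at least half of its supremum over all such sets.
\item While more than $N$ neurons remain, remove one whose removal raises $e$ least.
\item Accept the resulting set if its energy is less than $e(X)$. Otherwise keep $X$.
\end{enumerate}
\end{definition}

The only nonconvex problem in a step is the search in (a). It has $Rd$ variables, whatever the width.

\begin{theorem}[Instance optimality of neuron exchange]\label{thm:main}
Let $\cE$ be admissible. There is a constant $C$, depending only on $d,k,m$ and $\Lambda/\lambda$, such that the following hold whenever $n\ge1$ and $N\ge Cn$.
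\begin{enumerate}[label=(\roman*)]
\item Every $R$-stable set $X$ at width $N$ satisfies
\[
 e(X)\le\Bigl(1+\frac{Cn}N\Bigr)e_n .
\]
\item From any $X_0$ with $|X_0|\le N$, the iterates of the exchange algorithm satisfy
\[
 e(X_j)\le\Bigl(1+\frac{Cn}N\Bigr)e_n+\exp\Bigl(-\frac j{Cn}\Bigr)e(X_0).
\]
\end{enumerate}
Exchanges of $\kappa+1$ neurons do not suffice:
\begin{enumerate}[label=(\roman*),start=3]
\item For all $N\ge1$ and $\eps>0$ there is $u\in\cH$ such that the energy $\|u-v\|^2$ has a $(\kappa+1)$-stable set $X$ at width $N$ with $e(X)>0$ and $e_{\kappa+2}\le\eps\,e(X)$.
\end{enumerate}
\end{theorem}

Thus the least sufficient exchange size for ReLU networks is three in $L^2$ and two in $H^1$. If the target is itself a network of width $n$, every $R$-stable network at width $N\ge Cn$ equals the target. The algorithm does not use $n$, so (ii) holds for all $n\le N/C$ at once.

Now let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Fix a ball $\Omega'\supset\overline\Omega$, a cutoff $\chi\in C_c^\infty(\Omega')$ equal to one on $\Omega$, and a bounded linear extension operator $E:H^m(\Omega)\to H^m(\Omega')$. For $v$ on $\Sph^d$ and $F$ on $\R^d$ define
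\[
 v^\flat(x)=(1+|x|^2)^{k/2}\,v\Bigl(\frac{(x,1)}{\sqrt{1+|x|^2}}\Bigr),\qquad
 F^\sharp(\xi',\xi_{d+1})=\xi_{d+1}^kF\Bigl(\frac{\xi'}{\xi_{d+1}}\Bigr)\quad(\xi_{d+1}>0),
\]
and extend $F^\sharp$ by $F^\sharp(-\xi)=(-1)^{k+1}F^\sharp(\xi)$. If $v\in\Sigma_N$, then $v^\flat$ is a polynomial in $\Pi_k$ plus an ordinary network of $N$ neurons with biases.

Let $J$ be a functional satisfying \eqref{eq:convex} on $H^m(\Omega)$, with minimizer $f$. It may be $\|f-\cdot\|^2_{H^m(\Omega)}$, or the Ritz energy of a symmetric coercive problem with natural boundary conditions. We train with the penalized energy
\begin{equation}\label{eq:penalized}
 \cE(v)=J(v^\flat|_\Omega)-J(f)+\bigl\|v-\bigl(\chi E(v^\flat|_\Omega)\bigr)^\sharp\bigr\|^2 .
\end{equation}
The penalty does not involve $f$, and the constant $J(f)$ does not affect the algorithm.

As in \cite{Wang}, competing networks have the form $\sum_ic_i\sigma_{k_0}(\omega_i\cdot x-b_i)$ with $|\omega_i|=1$ and $|b_i|\le b_*$, where $b_*>\sup_{\Omega'}|x|$ is fixed. Their degree $k_0\ge\max\{m,1\}$ may differ from $k$. We call $\sum_i|c_i|$ the mass of such a network.

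\begin{theorem}[Rates on bounded domains]\label{thm:domain}
Let $A,\alpha>0$ and $\|f\|_{H^m(\Omega)}\le A$. Suppose that for every $n\ge1$ some $\operatorname{ReLU}^{k_0}$ network of width $n$ and mass at most $An^A$ approximates $Ef$ in $H^m(\Omega')$ within $An^{-\alpha}$. Run the exchange algorithm for \eqref{eq:penalized} at width $N\ge2$ from $X_0=\emptyset$. Then, for every $\alpha'<\min\{\alpha,\gamma\}$ and all $j\ge2\gamma N\log N$,
\begin{equation}\label{eq:domain-rate}
 \|f-v_{X_j}^\flat\|_{H^m(\Omega)}\lesssim N^{-\alpha'} ,
\end{equation}
uniformly over such $f$.
\end{theorem}

For the critical Besov classes put
\[
 \tau=k_0-m+\frac d2,\qquad
 \Gamma=\min\Bigl\{\frac\tau{d-1},\frac{\tau+1/p-1/2}d\Bigr\}.
\]
Let $d\ge3$, $0<p<1$ and $0<q\le1$. By \cite{Wang}, on any bounded Lipschitz domain, $\operatorname{ReLU}^{k_0}$ networks of width $n$ and bounded mass approximate the unit ball of $B^{k_0+d/p}_{p,q}$ in $H^m$ with error $O(n^{-\Gamma}\log^Cn)$. The exponent $\Gamma$ is optimal for those networks.

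We compare exchange with the orthogonal greedy algorithm (OGA) for the inner product $\langle F,G\rangle=\sum_{|\alpha|\le m}\int_\Omega\partial^\alpha F\,\partial^\alpha G$. Write $\sigma_\vartheta(x)=\sigma_k(\omega\cdot x-b)$ for $\vartheta=(\omega,b)\in\Sph^{d-1}\times[-b_*,b_*]$, and fix $0<t\le1$. The iterate $f_j$ is the orthogonal projection of $f$ onto $\Pi_k+\operatorname{span}\{\sigma_{\vartheta_1},\dots,\sigma_{\vartheta_j}\}$, and $\vartheta_{j+1}$ is any parameter with
\[
 |\langle f-f_j,\sigma_{\vartheta_{j+1}}\rangle|\ge t\sup_\vartheta|\langle f-f_j,\sigma_\vartheta\rangle| .
\]

\begin{theorem}[Training on critical Besov classes]\label{thm:besov}
Let $d\ge3$, $0<p<1$, $0<q\le1$ and $k\ge k_0$. Let $\mathcal B$ be the unit ball of $B^{k_0+d/p}_{p,q}(\Omega)$.
\begin{enumerate}[label=(\roman*)]
\item Let $E$ be Rychkov's extension operator \cite{Rychkov}, and assume
\begin{equation}\label{eq:degree}
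 k-k_0\ge\min\Bigl\{\frac{k_0-m+1/2}{d-1},\frac1p-1\Bigr\}.
\end{equation}
Then \eqref{eq:domain-rate} holds for every $\alpha'<\Gamma$, uniformly over $f\in\mathcal B$.
\item Let
\[
 \alpha>\Gamma_{\rm OGA}:=\frac\tau d\Bigl(1+\frac1{p(2\tau+k-k_0)}\Bigr).
\]
For all large $n$ there is $f\in\mathcal B$ such that every run of the OGA has $\|f-f_n\|_{H^m(\Omega)}\ge n^{-\alpha}$. Moreover, $\Gamma_{\rm OGA}<\Gamma$ whenever $p>(d-1)/(2\tau)$.
\end{enumerate}
\end{theorem}

The last range contains the transition point of \cite{Wang} and the whole direction--bias regime. For $k_0=1$, condition \eqref{eq:degree} holds with $k=2$. It never holds with $k=k_0$, and we do not claim that exchange attains $\Gamma$ in that case. We also do not bound the mass of the trained network, and we make no claim for exchange on $\Omega$ without the penalty.

\paragraph{Comparison with adaptive finite elements.}
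Theorem~\ref{thm:main} has the form of the instance optimality theorem of Diening, Kreuzer and Stevenson \cite{DKS}: a constant factor in size buys an error comparable to the best one. Insertion and removal play the roles of refinement and coarsening in \cite{BDD}. The penalty in \eqref{eq:penalized} is similar in purpose to Burman's ghost penalty \cite{Burman}. Unlike \cite{BDD,Stevenson}, we do not estimate arithmetic cost. As is customary for greedy training, we assume that energies are evaluated exactly and that the search in (a) can be performed. Our constants grow rapidly with $d$.

\paragraph{Comparison with related training results.}
The convergence theorems for the OGA and its variants in \cite{BCDD,SX22,LiSiegel,SHJHX,CGA} bound the error through the variation norm of the target or of a nearby function. Through the embedding of Li and Wang \cite{LiWang}, they give the exponent $(\tau+1/2)/d$ on $\mathcal B$ when $k=k_0$. The analysis of greedy kernel interpolation in \cite{WSH} likewise gives rates on norm balls. Comparisons with the best $n$-term error of an individual target were proved under restricted isometry or unconditionality assumptions by Zhang \cite{Zhang} and Temlyakov \cite{Temlyakov}.

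Alternating insertion and removal is a known device. Shalev-Shwartz, Srebro and Zhang \cite{SSZ} analysed it for sparse convex optimization under restricted strong convexity, and the short calculation in Section~\ref{sec:exchange} follows their pattern. Our insertion inequality is a block version of a lower bound for the submodularity ratio of Das and Kempe \cite{DasKempe}. Our contribution is to prove both inequalities for the neural dictionary, where the smallest restricted eigenvalue is already zero for pairs.

With Gaussian input, spurious local minima in parameter space do occur \cite{SafranShamir}, and Zhou, Ge and Jin \cite{ZGJ} proved local convergence of gradient descent for realizable targets with separated neurons. Our notion of stability is different, because an exchanged neuron may move anywhere. The resulting theorem is global and covers non-realizable targets, in fixed dimension.

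\paragraph{Proof structure.}
We view a network as an atomic measure in $H^{-a}$. For insertion we split the measure by a Whitney partition built from the $n$ competing neurons alone. The extension of jets used here goes back to Whitney, and related Sobolev constructions appear in \cite{FIL,Shvartsman}. For removal we combine the annular decomposition of Grigor'yan, Netrusov and Yau \cite{GNY} with a lacunary selection of neurons. The results on domains use localization of ridgelet packets and rows of critical bumps, both taken from \cite{Wang}.

Section~\ref{sec:upper-lemmas} contains the tools for the upper bounds, which are proved in Section~\ref{sec:upper}. Sections~\ref{sec:lower-lemmas} and~\ref{sec:lower} do the same for the lower bounds.

\section{Lemmas for the upper bounds}\label{sec:upper-lemmas}

\subsection{Networks as atomic measures}

Let $H^s_*$ be the subspace of $H^s(\Sph^d)$ with parity $(-1)^{k+1}$. The operator $\cT\mu=\int g_\theta\,d\mu(\theta)$ is diagonal in spherical harmonics. On the degrees $j\equiv k+1\pmod2$ its eigenvalues are nonzero, and their absolute values are asymptotic to $cj^{-k-(d+1)/2}$ with $c>0$ \cite[Appendix~D]{Bach}. Hence
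\[
 \cT:H_*^{-a}\longrightarrow H_*^m\quad\text{is an isomorphism.}
\]
We have $H^a\subset C^{\kappa,1/2}$, so the evaluation $\delta_\theta$ is an element of $H_*^{-a}=(H_*^a)'$. The evaluations span a dense subspace, and \eqref{eq:flip} gives $\cT\delta_\theta=g_\theta-\frac12(\theta\cdot\xi)^k$. Therefore $\cH=H^m_*\oplus\cP$, and the sum is orthogonal by parity. Every $v\in\cH$ has a unique $\mu_v\in H_*^{-a}$ with $v-\cT\mu_v\in\cP$, and
\begin{equation}\label{eq:iso}
 \dist(v,\cP)\simeq\|\mu_v\|_{H^{-a}},\qquad
 v\in V_X\iff\mu_v\text{ is a measure on }X .
\end{equation}

Two consequences follow by duality from $H^a\subset C^{\kappa,1/2}$. First, $\theta\mapsto g_\theta\in\cH$ is H\"older continuous of order $1/2$. Second, on a set of parameters of small diameter $\rho$, Lagrange interpolation $I$ of degree $\kappa$ in $\theta$, at $D$ rescaled unisolvent nodes in a chart, satisfies
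\begin{equation}\label{eq:interp}
 \dist(g_\theta-Ig_\theta,\cP)\lesssim\rho^\beta .
\end{equation}

Let $B_r=B(0,r)\subset\R^d$. We use the $d+1$ charts obtained by central projection of the hemispheres $\{\theta_i>0\}$ onto $\R^d$, scaled so that the $d+1$ copies of $B_1$ cover $\Sph^d/\pm$. Elements of $H_*^{-a}$ supported in a fixed ball of a chart are identified with elements of $H^{-a}(\R^d)$ supported in that ball. The two norms are equivalent. We write $\|\cdot\|_s$ for the norm of $H^s(\R^d)$.

\subsection{Localization near finite sets}

Let $T_zW$ be the Taylor polynomial of degree $\kappa$ of $W$ at $z$. We say that $\phi\in C_c^\infty(B_3)$ is \emph{adapted} to $z\in B_1$ if
\begin{equation}\label{eq:adapted}
 |\partial^\alpha\phi(x)|\le C_\alpha|x-z|^{-|\alpha|}\qquad\text{for all }\alpha,
\end{equation}
with constants depending only on $\alpha,d,\kappa$. Such a function may vary on arbitrarily many scales. The next lemma shows that this costs nothing once a Taylor polynomial is removed.

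\begin{lemma}[Square summability of local pieces]\label{lem:bessel}
Let $\phi_i$ be finitely many functions adapted to points $z_i$, and assume that at most $M$ of them are nonzero at any point. For $\mu\in H^{-a}(\R^d)$ define $\nu_i$ by
\[
 \langle\nu_i,W\rangle=\langle\mu,\phi_i(W-T_{z_i}W)\rangle .
\]
Then $\sum_i\|\nu_i\|_{-a}^2\lesssim M\|\mu\|_{-a}^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: one cutoff.}
We show that if $\phi$ is adapted to $z$, then
\begin{equation}\label{eq:hardy}
 \|\phi(W-T_zW)\|_a\lesssim\|W\|_a .
\end{equation}
Translate $z$ to the origin and, by density, let $W$ be a Schwartz function. The $L^2$ norm of $\phi(W-T_0W)$ is controlled by the Sobolev embedding. Put $s=(d-1)/2=a-\kappa-1$. It remains to bound the derivatives of order $\kappa+1$ in $\dot H^s$.

By the Leibniz rule and Taylor's formula, each such derivative is a linear combination of terms
\[
 \phi(x)G(x)\qquad\text{and}\qquad
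 x^{\alpha'}\partial^\alpha\phi(x)\int_0^1(1-t)^{|\alpha|-1}G(tx)\,dt,\quad|\alpha'|=|\alpha|\ge1,
\]
where $G$ is a derivative of $W$ of order $\kappa+1$. The factors $\phi$ and $x^{\alpha'}\partial^\alpha\phi$ satisfy Mikhlin's conditions. Mikhlin multipliers are bounded on $L^2$ with any $A_2$ weight \cite{KW}, and $|\xi|^{2s}=|\xi|^{d-1}$ is such a weight. Taking Fourier transforms, we see that pointwise multiplication by these factors is bounded on $\dot H^s$. Finally, $\|G(t\,\cdot)\|_{\dot H^s}=t^{-1/2}\|G\|_{\dot H^s}$ is integrable over $0<t<1$. This proves \eqref{eq:hardy}.

\textbf{Step 2: summation.}
If at most $M$ of the functions $F_i$ are nonzero at any point, then for $r\ge0$
\begin{equation}\label{eq:overlap}
 \Bigl\|\sum_iF_i\Bigr\|_r^2\lesssim M\sum_i\|F_i\|_r^2 .
\end{equation}
For integer $r$ this is the Cauchy--Schwarz inequality applied to the derivatives. For fractional $r$ apply it also in the Gagliardo double integral, where at most $2M$ terms are nonzero. By \eqref{eq:hardy} and \eqref{eq:overlap},
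\[
 \sum_i\langle\nu_i,W_i\rangle
 =\Bigl\langle\mu,\sum_i\phi_i(W_i-T_{z_i}W_i)\Bigr\rangle
 \lesssim\|\mu\|_{-a}\Bigl(M\sum_i\|W_i\|_a^2\Bigr)^{1/2}.
\]
The lemma follows by duality.
\end{proof}

We next construct a partition of unity with one adapted function for each point of a given finite set.

\begin{lemma}[One cutoff per point]\label{lem:partition}
Let $Y\subset B_1$ have $n\ge1$ points. There are functions $\phi_y$ adapted to $y$, $y\in Y$, with the following properties. Their sum is one on $B_2$, at most $C$ of them are nonzero at any point, $\phi_y$ vanishes on $Y\setminus\{y\}$, and for every $U\in C^{\kappa,1/2}(B_1)$,
\begin{equation}\label{eq:whitney}
 \Bigl\|\sum_y\phi_yT_yU\Bigr\|_a\lesssim\sqrt n\,\|U\|_{C^{\kappa,1/2}(B_1)} .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.}
Choose nested sets $Y_j\subset Y_{j+1}$, $j\in\mathbb Z$, such that $Y_j$ is a maximal $2^{-j}$-separated subset of $Y$. For $j\le-1$ it is a single point. Take the dyadic Whitney cubes $Q$ of $\R^d\setminus Y$, with side lengths $\ell_Q$, and the usual partition of unity $\eta_Q$, supported in the enlarged cubes $Q^*=\frac98Q$ \cite[Chapter~VI]{Stein}. If $\ell_Q=2^{-j}$, let $y_Q$ be a point of $Y_j$ nearest to $Q$. Every point of $Y$ is within $2^{-j}$ of $Y_j$, so
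\[
 |x-y_Q|\simeq\ell_Q\simeq\dist(x,Y),\qquad x\in Q^* .
\]
Put $\psi_y=\sum_{Q:\,y_Q=y}\eta_Q$. The last relation shows that $\psi_y$ obeys \eqref{eq:adapted} with $z=y$. It also shows that, near a point $y'\in Y$, the function $\psi_y$ equals one if $y'=y$ and zero otherwise. So the $\psi_y$ extend to a smooth partition of unity on $\R^d$ with bounded overlap. Set $\phi_y=\zeta\psi_y$, where $\zeta\in C_c^\infty(B_3)$ equals one on $B_2$. Only \eqref{eq:whitney} remains to be proved.

\textbf{Step 2: counting transitions.}
Call $Q$ mixed if $Q^*$ meets some $(Q')^*$ with $y_{Q'}\ne y_Q$. Let $Q$ be mixed, with $\ell_Q=2^{-j}$. Since $\ell_{Q'}\simeq\ell_Q$, both $y_Q$ and $y_{Q'}$ belong to $Y_{j+c}$, for an integer $c$ depending only on $d$. Their distance is $O(2^{-j})$, so if $c$ is large they do not both belong to $Y_{j-c}$. One of them therefore first enters the sets $Y_i$ at a level $i\in(j-c,j+c]$. Charge $Q$ to that point. The cubes charged to a given point have comparable sizes and lie within a bounded multiple of that size from it. Hence there are $O(n)$ mixed cubes. All of them have $\ell_Q\lesssim1$.

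\textbf{Step 3: the norm.}
Normalize the H\"older norm of $U$ to one, and let $F=\sum_y\psi_yT_yU$. On $Q^*$,
\[
 F-T_{y_Q}U=\sum_{Q'}\eta_{Q'}(T_{y_{Q'}}U-T_{y_Q}U).
\]
This vanishes unless $Q$ is mixed, and by Taylor's theorem its derivatives of order $i$ are $O(\ell_Q^{\beta-i})$. For $|\alpha|=\kappa+1$ we thus have $\partial^\alpha F=\sum_{Q\text{ mixed}}\eta_Q\partial^\alpha F$. Each term is supported in $Q^*$, and its derivatives of order $i$ are $O(\ell_Q^{-1/2-i})$. By scaling, its norm in $H^{(d-1)/2}$ is $O(1)$. Now \eqref{eq:overlap} gives $\|\partial^\alpha F\|_{(d-1)/2}\lesssim\sqrt n$. Since $|F|\lesssim1$ on $B_3$, we get $\|F\|_{H^a(B_3)}\lesssim\sqrt n$. Multiplication by $\zeta$ gives \eqref{eq:whitney}.
\end{proof}

For removal we use the following case of \cite[Theorem~1.1]{GNY}. For an annulus $A=\{r\le|x-x_A|<r'\}$ with $0\le r<r'$, write $2A=\{r/2\le|x-x_A|<2r'\}$.

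\begin{lemma}[Grigor'yan--Netrusov--Yau]\label{lem:gny}
Let $\nu$ be a finite positive non-atomic measure on $\R^d$, and let $M\ge1$ be an integer. There are $M$ annuli $A$ such that the sets $2A$ are pairwise disjoint and $\nu(A)\ge c_d\,\nu(\R^d)/M$ for each of them.
\end{lemma}

\subsection{Ridgelet packets}

The remaining tools are needed only on bounded domains. Let $\mathcal S_0$ be the set of real Schwartz functions on $\R$ whose Fourier transform has compact support in $\R\setminus\{0\}$. It is closed under differentiation, and each element has a primitive in $\mathcal S_0$. For $\varphi\in\mathcal S_0$, $0<h\le1$ and compactly supported $G$, put
\[
 \cR^\varphi_hG(\omega,b)=\int G(x)\,\varphi\Bigl(\frac{\omega\cdot x-b}h\Bigr)dx .
\]
Plancherel's theorem in $b$ and polar coordinates give
\begin{equation}\label{eq:plancherel}
 \|\cR_h^\varphi G\|_{L^2(\Sph^{d-1}\times\R)}\lesssim h^{m+(d+1)/2}\|G\|_m .
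\end{equation}

Take a radial Littlewood--Paley decomposition $G=G_{\rm low}+\sum_hG_h$, where $h=\frac12,\frac14,\dots$ and $\widehat{G_h}(\xi)=\eta(h|\xi|)\widehat G(\xi)$. Fourier inversion gives $G_h(x)=\int F_\omega(\omega\cdot x)\,d\omega$ with
\[
 F_\omega(s)=c\int_\R\eta(h|t|)\,|t|^{d-1}\widehat G(t\omega)e^{its}\,dt
 =\frac1{k!}\int_\R F_\omega^{(k+1)}(b)\,\sigma_k(s-b)\,db .
\]
Computing $F_\omega^{(k+1)}$ yields the usual ridgelet representation
\begin{equation}\label{eq:ridgelet}
 G_h(x)=h^{-k-d-1}\int_{\Sph^{d-1}}\int_\R\cR_hG(\omega,b)\,\sigma_k(\omega\cdot x-b)\,db\,d\omega ,
\end{equation}
where $\cR_h=\cR_h^\varphi$ for a nonzero $\varphi\in\mathcal S_0$ that we now fix. Replacing $\sigma_k(\omega\cdot x-b)$ by $\sigma_k((\omega,-b)\cdot\xi)$ gives a formula for $G_h^\sharp(\xi)$. On the upper hemisphere this follows from homogeneity. The resulting function has the correct parity by \eqref{eq:flip}, because all moments of $\cR_hG$ in $b$ vanish.

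Suppose that $G$ is supported in a fixed ball. Then $G_{\rm low}$ is a Schwartz function, so $G_{\rm low}^\sharp$ is smooth. Outside a larger fixed ball, $G_h$ and its derivatives are $O(h^L|x|^{-L}\|G\|_0)$ for every $L$. Consequently
\begin{equation}\label{eq:ends}
 \|\cT^{-1}G_{\rm low}^\sharp\|_{L^\infty}\lesssim\|G\|_0,\qquad
 \|G_h^\sharp\|+\|G_h\|_m\lesssim h^{1/4}\|G\|_{m+1/4}.
\end{equation}
A neuron of degree at least $m$, multiplied by a smooth cutoff, has bounded norm in $H^{m+1/4}$.

The next lemma is a version of the packet estimate of \cite{Wang} with polynomial decay. Related estimates appear in \cite{LMX}.

\begin{lemma}[Packet of one neuron]\label{lem:packet}
Let $\tilde\chi\in C_c^\infty(\R^d)$, $\tilde\varphi\in\mathcal S_0$ and $l\ge1$, and let $\vartheta_0=(\omega_0,b_0)$ with $b_0$ in a fixed bounded set. For every $L$,
\[
 \bigl|\cR^{\tilde\varphi}_h[\tilde\chi\,\sigma_l(\omega_0\cdot x-b_0)](\vartheta)\bigr|
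 \lesssim h^{l+1}\Bigl(1+\frac{\dist(\vartheta,\pm\vartheta_0)}h\Bigr)^{-L}.
\]
\end{lemma}

\begin{proof}
Write $\vartheta=(\omega,b)$. For large $|b|$ the claim follows from the decay of $\tilde\varphi$, so let $b$ be bounded. An integration by parts in a direction $e$ replaces $\tilde\varphi$ by its primitive and produces a factor $h/|e\cdot\omega|$.

Let $\varrho$ be the length of the component of $\omega$ orthogonal to $\omega_0$. If $\varrho\ge h$, integrate by parts $L+l+1$ times along that component. The derivatives fall only on $\tilde\chi$, and we gain $(h/\varrho)^{L+l+1}$. This settles the case $\varrho\ge1/2$.

If $\varrho<1/2$, next integrate by parts $L+l+1$ times along $\omega_0$ on the half-space $\{\omega_0\cdot x>b_0\}$. The final integral is $O(h^{L+l+1})$. The first $l$ boundary terms vanish, and the others are bounded by
\[
 Ch^{l+1}(1+\varrho/h)^{-L}\sup_x\,(1+|\omega\cdot x-b|/h)^{-L},
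\]
where $x\in\supp\tilde\chi$ and $\omega_0\cdot x=b_0$. For such $x$ we have $\dist(\vartheta,\pm\vartheta_0)\lesssim\varrho+|\omega\cdot x-b|$, which completes the proof.
\end{proof}

Finally, we record a local form of the stratified sampling estimate of Siegel and Xu \cite{SX24}.

\begin{lemma}[Local sampling]\label{lem:sampling}
Let $\mu$ be an absolutely continuous signed measure on $\Sph^d$, concentrated on $N$ sets of diameter at most $\rho\le1$. Then
\[
 \dist\Bigl(\int g_\theta\,d\mu,\ \Sigma_{CN}\Bigr)\lesssim\|\mu\|_{\rm TV}N^{-1/2}\rho^\beta .
\]
\end{lemma}

\begin{proof}
Divide the sets into $O(N)$ disjoint pieces $S$ with $|\mu|(S)\le\|\mu\|_{\rm TV}/N$, each small enough for \eqref{eq:interp}. The integral of $Ig_\theta$ over $S$ is a combination of $D$ neurons. Estimate the integral of $g_\theta-Ig_\theta$ over $S$ without bias by one sample drawn from $|\mu|$ restricted to $S$. This adds one neuron per piece. For independent samples, the expected squared error in $\cH/\cP$ is at most $C\rho^{2\beta}\sum_S|\mu|(S)^2\lesssim\rho^{2\beta}\|\mu\|_{\rm TV}^2/N$.
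\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Insertion}

The constant in the following estimate does not depend on the size or the geometry of $X$.

\begin{lemma}[From $R$ new atoms to $n$ new atoms]\label{lem:insertion}
Let $X,Y\subset B_1$ be finite, with $|Y|\le n$ and $n\ge1$. Let $U\in H^a(\R^d)$ satisfy
\begin{equation}\label{eq:small}
 |\langle\nu,U\rangle|\le\delta\|\nu\|_{-a}
\end{equation}
for every finitely supported measure $\nu$ on $B_2$ with at most $R$ atoms outside $X$. Then $|\langle\mu,U\rangle|\lesssim\delta\sqrt n\,\|\mu\|_{-a}$ for every measure $\mu$ on $X\cup Y$.
\end{lemma}

\begin{proof}
We may assume that $Y$ is nonempty.

\textbf{Step 1: a H\"older bound.}
Single atoms in \eqref{eq:small} give $|U|\lesssim\delta$ on $B_2$. A finite difference of order $\kappa+1$ and step $h$ has $\kappa+2\le R$ atoms. Its $H^{-a}$ norm is $O(|h|^\beta)$, because $H^a\subset C^{\kappa,1/2}$. So all such differences of $U$ in $B_2$ are $O(\delta|h|^\beta)$. Since $\kappa<\beta<\kappa+1$, the classical description of H\"older spaces by finite differences gives
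\begin{equation}\label{eq:holder}
 \|U\|_{C^{\kappa,1/2}(B_1)}\lesssim\delta .
\end{equation}

\textbf{Step 2: derivatives at one point.}
Every distribution of order at most $\kappa$ supported at a point $y\in B_1$ is a limit in $H^{-a}$ of measures on $B_2$ with at most $R$ atoms. For $\kappa=0$ this is trivial. For $\kappa=1$ the distribution is a value plus one directional derivative, and a difference quotient uses two atoms in total. In general, apply the distribution to the Lagrange interpolant of a test function $W$ at $y+tS$, where $S$ is a fixed unisolvent set of $D$ points. The error is $O(t^{\beta-\kappa}\|W\|_a)$, which tends to zero with $t$. Thus \eqref{eq:small} also holds for the sum of a measure on $X$ and such a distribution.

\textbf{Step 3: splitting.}
Take $\phi_y$ from Lemma~\ref{lem:partition}, and put $\langle\nu_y,W\rangle=\langle\mu,\phi_y(W-T_yW)\rangle$. The measure $\phi_y\mu$ is supported on $X\cup\{y\}$, so Step~2 applies to $\nu_y$. We have
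\[
 \langle\mu,U\rangle=\sum_y\langle\nu_y,U\rangle+\Bigl\langle\mu,\sum_y\phi_yT_yU\Bigr\rangle .
\]
By Lemma~\ref{lem:bessel}, the first sum is bounded by $\delta\sum_y\|\nu_y\|_{-a}\lesssim\delta\sqrt n\,\|\mu\|_{-a}$. The second term obeys the same bound by \eqref{eq:whitney} and \eqref{eq:holder}.
\end{proof}

\begin{proposition}[Insertion inequality]\label{prop:insertion}
There is $c_1\in(0,1]$, depending only on $d,k,m,\Lambda/\lambda$, such that for every finite $X$ and every $n\ge1$,
\[
 \sup_{|Z|\le R}\bigl(e(X)-e(X\cup Z)\bigr)\ge\frac{c_1}n\bigl(e(X)-e_n\bigr).
\]
\end{proposition}

\begin{proof}
Let $G$ be the supremum, and let $\ell=\cE'(v_X)$. The functional $\ell$ vanishes on $\cP$, so $\ell(w)=\langle\mu_w,U\rangle$ for some $U\in H_*^a$. If $w\in V_{X\cup Z}$ and $|Z|\le R$, then \eqref{eq:convex} gives $G\ge-t\ell(w)-\Lambda t^2\|w\|^2$ for all real $t$. Hence
\[
 |\ell(w)|\le2\sqrt{\Lambda G}\,\|w\| .
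\]
By \eqref{eq:iso}, in each chart $U$ satisfies \eqref{eq:small} for the set $X\cap B_1$, with $\delta=C\sqrt{\Lambda G}$. Here $U$ is first multiplied by a cutoff equal to one on $B_2$.

Let $g\in V_Y$ with $|Y|\le n$, and put $w=g-v_X$. Split $\mu_w$ by a fixed smooth partition of unity subordinate to the chart balls $B_1$. Lemma~\ref{lem:insertion}, applied to each part, gives $|\ell(w)|\le C\sqrt{n\Lambda G}\,\|w\|$. Therefore
\[
 e(X)-\cE(g)\le|\ell(w)|-\lambda\|w\|^2\le\frac{C^2\Lambda}{4\lambda}\,nG .
\]
Take the infimum of $\cE(g)$ over $g\in\Sigma_n$.
\end{proof}

\subsection{Removal}

To remove an atom of a measure, we subtract the product of the measure with a function that equals one at that atom. The next lemma finds a function for which this product is small.

\begin{lemma}[A cheap cutoff]\label{lem:removal}
Let $X\subset B_1$ and $Y\subset\R^d$ be finite, with $|X|\ge C(|Y|+1)$ for a sufficiently large $C=C(d,\kappa)$. For every $\mu\in H^{-a}(\R^d)$ there is $\phi\in C_c^\infty(B_2)$ that vanishes on $Y$, equals one at some point of $X$, and satisfies
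\[
 \|\phi\mu\|_{-a}^2\lesssim\|\mu\|_{-a}^2/|X| .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: disjoint annuli.}
Let $K=K(d,\kappa)$ be the integer required in Step~2. Let $\varrho$ be the least distance between points of $X$. Spread a unit mass uniformly over each ball $B(x,\varrho/100)$, $x\in X$. Lemma~\ref{lem:gny} gives $M\simeq|X|/K$ annuli $A$ with disjoint doubles, each meeting at least $K+1$ of these balls. If $C$ is large, at least $M/2$ of the sets $2A$ avoid $Y$. Keep only those annuli.

Fix one of them. At most one point of $X$ has distance less than $\varrho/2$ from its centre $x_A$. For any other point $x$ whose small ball meets $A$, the radius of that ball is at most $|x-x_A|/50$. Hence there is a set $S_0\subset X$ of $K$ points with
\begin{equation}\label{eq:inside}
 B\bigl(x,|x-x_A|/4\bigr)\subset2A,\qquad x\in S_0 .
\end{equation}

\textbf{Step 2: a lacunary selection.}
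By a covering argument, every finite set $S\subset\R^d$ has a subset with at least $c|S|$ points and diameter at most $(\diam S)/100$, where $c=c(d)>0$. For $K$ large we can thus find $S_0\supset S_1\supset\dots\supset S_{D+1}$ with $|S_{D+1}|\ge2$ and $\diam S_{i+1}\le(\diam S_i)/100$. Choose $z\in S_{D+1}$ and $x_i\in S_i$ with
\[
 r_i:=|x_i-z|\ge\tfrac12\diam S_i .
\]
Then $0<r_{i+1}\le r_i/50$, so the $D+2$ balls $B(x_i,r_i/2)$ are disjoint. At least $D+1$ of them do not contain $x_A$. Keep $D+1$ such indices. For these, \eqref{eq:inside} gives $B(x_i,r_i/8)\subset2A\cap B_2$.

\textbf{Step 3: cancellation of moments.}
Fix $\eta\in C_c^\infty(B_{1/8})$ with $\eta(0)=1$, and put
\[
 \phi_A(x)=\sum_it_i\,\eta\Bigl(\frac{x-x_i}{r_i}\Bigr).
\]
The conditions $\langle\mu,\phi_AP\rangle=0$ for $P\in\Pi_\kappa$ are $D$ homogeneous equations in $D+1$ unknowns. Take a nonzero solution and divide it by an entry of largest absolute value. Then $\phi_A$ is adapted to $z$, is supported in $2A$, and equals one at some $x_i$. Moreover,
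\[
 \langle\phi_A\mu,W\rangle=\langle\mu,\phi_A(W-T_zW)\rangle .
\]
The functions $\phi_A$ have disjoint supports, so Lemma~\ref{lem:bessel} gives $\sum_A\|\phi_A\mu\|_{-a}^2\lesssim\|\mu\|_{-a}^2$. The sum has at least $M/2\simeq|X|$ terms, and the smallest one proves the lemma.
\end{proof}

\begin{proposition}[Removal inequality]\label{prop:removal}
There is $C_2$, depending only on $d,k,m,\Lambda/\lambda$, such that for $n\ge1$ and $|X|\ge C_2n$,
\[
 \min_{x\in X}e(X\setminus\{x\})\le e(X)+\frac{C_2}{|X|}\bigl(e(X)+e_n\bigr).
\]
\end{proposition}

\begin{proof}
Let $g\in V_Y$ with $|Y|\le n$. Choose a chart in which $B_1$ contains at least $|X|/(d+1)$ points of $X$. Let $\mu$ be the product of $\mu_{v_X-g}$ with a fixed cutoff equal to one on $B_2$. Applying \eqref{eq:convex} at the minimizer of $\cE$ gives
\[
 \|\mu\|_{-a}^2\lesssim\|v_X-g\|^2\le\frac2\lambda\bigl(e(X)+\cE(g)\bigr).
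\]
Take $\phi$ from Lemma~\ref{lem:removal}, with $\phi(x)=1$ at a point $x\in X$. Since $\phi$ vanishes on $Y$, we have $\phi\mu=\phi\mu_{v_X}$. So $w=\cT(\phi\mu)$ belongs to $V_X$, and $v_X-w$ belongs to $V_{X\setminus\{x\}}$. As $\cE'(v_X)w=0$,
\[
 e(X\setminus\{x\})\le e(X)+\Lambda\|w\|^2\le e(X)+\frac{C\Lambda}{\lambda|X|}\bigl(e(X)+\cE(g)\bigr).
\]
Minimize over $x$ and take the infimum over $g$.
\end{proof}

\subsection{Exchange}\label{sec:exchange}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and \textup{(ii)}]
Let $N\ge C_2n$, $|X|\le N$ and $e(X)\ge e_n$. Let $X'$ be the set produced by parts (a) and (b) of a step. It is an $R$-exchange of $X$.

By Proposition~\ref{prop:insertion}, part (a) lowers the energy by at least $c_1(e(X)-e_n)/(2n)$. Part (b) consists of at most $R$ removals from sets with more than $N$ points. By Proposition~\ref{prop:removal}, each multiplies $e+e_n$ by at most $1+C_2/N$. Together they raise the energy by at most $C_3e(X)/N$, where $C_3$ depends only on $C_2$ and $R$. If also $N\ge4C_3n/c_1$, then
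\[
 e(X')\le e(X)-\frac{c_1}{4n}\bigl(e(X)-e_n\bigr)+\frac{C_3}Ne_n
 =e(X)-\frac{c_1}{4n}\bigl(e(X)-e^*\bigr),
\]
where $e^*=\bigl(1+\frac{4C_3n}{c_1N}\bigr)e_n$. An $R$-stable set must therefore have $e(X)\le e^*$, which is (i). Since the algorithm never raises the energy, we also have
\[
 \bigl(e(X_{j+1})-e^*\bigr)_+\le\Bigl(1-\frac{c_1}{4n}\Bigr)\bigl(e(X_j)-e^*\bigr)_+ .
\]
Iteration gives (ii).
\end{proof}

\subsection{Bounded domains}

To apply Theorem~\ref{thm:main} to \eqref{eq:penalized}, we must turn good approximations on $\Omega'$ into good approximations on the whole sphere.

\begin{lemma}[Cutting off a network]\label{lem:transfer}
Fix $A,L,\eps>0$. Let $w$ be a $\operatorname{ReLU}^{k_0}$ network of width $n$ and mass at most $N^A$, where $1\le n\le N$ and $N\ge2$. Then
\[
 \dist\bigl((\chi w)^\sharp,\Sigma_{CN^{1+\eps}}\bigr)
 \lesssim N^\eps\Bigl(\frac nN\Bigr)^\gamma\|w\|_{H^m(\Omega')}+N^{-L}.
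\]
\end{lemma}

\begin{proof}
Let $G=\chi w$. By \eqref{eq:ends} and Lemma~\ref{lem:sampling}, $O(N)$ neurons approximate $G_{\rm low}^\sharp$ within $CN^{-\gamma}\|G\|_m$. By \eqref{eq:ends} again, the levels $h<N^{-4(A+L)}$ contribute $O(N^{-L})$ in total. There are $O(\log N)$ other levels.

Fix one of them and a small $\eps'>0$. Let $S\subset\Sph^{d-1}\times\R$ be the set of points within $N^{\eps'}h$ of some $\pm\vartheta_i$, where the $\vartheta_i$ are the parameters of $w$. We use the spherical form of \eqref{eq:ridgelet}, in which normalizing $(\omega,-b)$ produces the weight $(1+b^2)^{k/2}$. By Lemma~\ref{lem:packet} with a large exponent, the integral over the complement of $S$ has norm $O(N^{-L-1})$.

The set $S$ has measure $O(nN^{\eps'd}h^d)$, and the weight is $O(N^{\eps'k})$ on it. By \eqref{eq:plancherel} and the Cauchy--Schwarz inequality, the integral over $S$ comes from a measure of total variation at most
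\[
 CN^{\eps'k}\bigl(nN^{\eps'd}h^d\bigr)^{1/2}h^{-a}\|G\|_m .
\]
Also, $S$ is covered by $O(N^{1+\eps'd})$ sets of diameter $h(n/N)^{1/d}$, and normalization is a Lipschitz map to $\Sph^d$. Apply Lemma~\ref{lem:sampling}. The powers of $h$ cancel because $a=\beta+d/2$, and we obtain $O(N^{1+\eps'd})$ neurons with error $CN^{\eps'k}(n/N)^\gamma\|G\|_m$. Sum over the levels and take $\eps'$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
The map $F\mapsto(\chi EF)^\sharp$ from $H^m(\Omega)$ to $\cH$ is a bounded right inverse of the bounded map $v\mapsto v^\flat|_\Omega$. Hence
\[
 \|w^\flat\|^2_{H^m(\Omega)}+\bigl\|w-\bigl(\chi E(w^\flat|_\Omega)\bigr)^\sharp\bigr\|^2\simeq\|w\|^2 .
\]
It follows that \eqref{eq:penalized} is admissible, with minimizer $u=(\chi Ef)^\sharp$.

Let $F_i$ be the given approximant of width $2^i$. Put $w_0=F_0$ and $w_i=F_i-F_{i-1}$. Then $w_i$ has width at most $2^{i+1}$, and $\|w_i\|_{H^m(\Omega')}\lesssim2^{-i\alpha}$. Applying Lemma~\ref{lem:transfer} to all $w_i$ with $2^{i+1}\le N$ gives
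\[
 \dist\bigl(u,\Sigma_{CN^{1+\eps}\log N}\bigr)
 \lesssim N^{-\alpha}+N^\eps\sum_{2^{i+1}\le N}\Bigl(\frac{2^i}N\Bigr)^\gamma2^{-i\alpha}
 \lesssim N^{2\eps-\min\{\alpha,\gamma\}} .
\]
Since $\eps$ is arbitrary, $e_n\lesssim n^{-2\alpha'}$. Apply Theorem~\ref{thm:main}(ii) with $n=\lfloor N/C\rfloor$. We have $e(\emptyset)\lesssim1$ and $\exp(-j/(Cn))\le N^{-2\gamma}$. Therefore
\[
 \|f-v_{X_j}^\flat\|^2_{H^m(\Omega)}\lesssim e(X_j)\lesssim N^{-2\alpha'} .
\]
Widths $N<C$ are covered by $e(X_j)\le e(\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:besov}\textup{(i)}]
Rychkov's operator is bounded on both $H^m$ and $B^{k_0+d/p}_{p,q}$. Wang's upper bound on $\Omega'$, applied to $Ef$, verifies the hypothesis of Theorem~\ref{thm:domain} for every $\alpha<\Gamma$. Since $d\gamma=\tau+k-k_0+\frac12$, condition \eqref{eq:degree} says exactly that $\gamma\ge\Gamma$.
\end{proof}

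\section{Lemmas for the lower bounds}\label{sec:lower-lemmas}

The three lemmas of this section concern the OGA. After a translation we assume $0\in\Omega$. This keeps the biases bounded, and the dictionary still contains every neuron whose hyperplane meets $\Omega$. Fix a ball $B$ centred at the origin with $2B\subset\Omega$, and a cutoff $\chi_0\in C_c^\infty(B)$ equal to one on $\frac12B$.

The OGA has no coefficient budget. The first lemma supplies one when the parameters are separated.

\begin{lemma}[Coefficients of separated neurons]\label{lem:weights}
Let $v\in\Pi_k+\operatorname{span}\{\sigma_{\vartheta_i}\}$ have at most $n$ neurons, where $n\ge1$. Assume $\dist(\vartheta_i,\pm\vartheta_j)\ge\varrho$ for $i\ne j$, with $0<\varrho\le1$. Then on $B$ we can write $v=P+\sum_ic_i\sigma_{\vartheta_i}$ with $P\in\Pi_k$ and
\[
 \|P\|_{L^2(B)}+\sum_i|c_i|\lesssim n\,(n/\varrho)^{k+d/2}\|v\|_{L^2(\Omega)} .
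\]
\end{lemma}

\begin{proof}
Neurons whose hyperplanes miss $B$ are polynomials on $B$, and we absorb them into $P$. Suppose that the $i$th hyperplane meets $B$. Its intersection with $\frac32B$ is a disc of radius comparable to one. For $j\ne i$, the separation implies that $|\omega_j\cdot x-b_j|$ has supremum at least $c\varrho$ on this disc. Since $\omega_j\cdot x-b_j$ is affine, the part of the disc where its absolute value is at most $\rho$ has relative measure $O(\rho/\varrho)$.

Hence there is a ball in $2B$, centred on the disc and of radius $\rho\simeq\varrho/n$, that meets no other hyperplane. On this ball $v-c_i\sigma_{\vartheta_i}\in\Pi_k$, so scaling gives $|c_i|\rho^{k+d/2}\lesssim\|v\|_{L^2(\Omega)}$. The bound for $P$ follows from the triangle inequality.
\end{proof}

Next we show that a residual which correlates with a localized ridgelet also correlates with some neuron. Put
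\[
 \Phi_{h,\omega,b}(x)=\chi_0(x)\,\varphi\Bigl(\frac{\omega\cdot x-b}h\Bigr).
\]

\begin{lemma}[Detection by single neurons]\label{lem:detect}
Let $r\in H^m(\Omega)$ be orthogonal to $\Pi_k$, and let $\delta=\sup_\vartheta|\langle r,\sigma_\vartheta\rangle|$. For bounded $b$, $0<h\le\frac12$ and every $L$,
\[
 |\langle r,\Phi_{h,\omega,b}\rangle|\lesssim h^{-k}\log(1/h)\,\delta+h^L\|r\|_{H^m(\Omega)} .
\]
\end{lemma}

\begin{proof}
Since $r\perp\Pi_k$, the bound $|\langle r,\sigma_\vartheta\rangle|\le\delta$ holds for all real biases. Let $G=\chi_0\sigma_{(\omega,b')}$ with $|b'-b|\le1$. By Lemma~\ref{lem:packet}, the density in \eqref{eq:ridgelet} has bounded $L^1$ norm at every level. So each level $G_{h'}$ pairs with $r$ to give $O(\delta)$. The same holds for $G_{\rm low}$ by \eqref{eq:ends}. Using the second bound in \eqref{eq:ends} for the levels $h'<h^{4(L+k)}$, we obtain
\[
 |\langle r,G\rangle|\lesssim\log(1/h)\,\delta+h^{L+k}\|r\|_{H^m(\Omega)} .
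\]
Now write
\[
 \Phi_{h,\omega,b}=\frac{h^{-k-1}}{k!}\int_\R\varphi^{(k+1)}\Bigl(\frac{b'-b}h\Bigr)\chi_0\sigma_{(\omega,b')}\,db' .
\]
The density has $L^1$ norm $O(h^{-k})$, and the range $|b'-b|>1$ contributes $O(h^L)$ in $H^m(\Omega)$.
\end{proof}

The last lemma says that a crowded ball of parameters contains a nearly redundant neuron.

\begin{lemma}[Crowded balls]\label{lem:crowd}
Let $\rho$ be small and $M=\lceil\log(1/\rho)\rceil$. Suppose that, up to signs, $\vartheta_1,\dots,\vartheta_M$ lie in a ball of radius $\rho$. Then some $\sigma_{\vartheta_i}$ is within $C\rho^\beta$ of $\Pi_k+\operatorname{span}\{\sigma_{\vartheta_j}:j<i\}$ in $H^m(\Omega)$.
\end{lemma}

\begin{proof}
Work in the Hilbert space $H^m(\Omega)/\Pi_k$. The product of the $M$ distances in question is the norm of $\sigma_{\vartheta_1}\wedge\dots\wedge\sigma_{\vartheta_M}$. By \eqref{eq:interp}, each factor is a bounded vector in a common $D$-dimensional space plus a vector of norm $O(\rho^\beta)$. Expanding, we bound the product by $C^M\rho^{\beta(M-D)}$. Take $M$th roots and note that $\rho^{-1/M}$ is bounded.
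\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Smaller exchanges do not suffice}

The example is a thin spike, built from $\kappa+2$ neurons, which is almost orthogonal to every combination of $\kappa+1$ neurons.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
\textbf{Step 1: the spike.}
Fix a set $X$ of $N$ parameters and a network $v\in V_X$ with all $N$ coefficients nonzero and $\|v\|^2\le\eps/2$. In a chart, choose a ball $O$ with centre $z$ such that the closure of $2O$ avoids $X$. Let $\nu_h$ be a finite difference of order $\kappa+1$ and step length $h$ at $z$, normalized so that $s_h=\cT\nu_h\in\Sigma_{\kappa+2}$ has norm one.

Before normalization, the difference has $H^{-a}$ norm at least $ch^\beta$, as a test against a rescaled bump shows. On a smooth function it is $O(h^{\kappa+1})$. Hence $\nu_h\to0$ weakly as $h\to0$.

For $r\in H_*^m$ let $\mathcal Kr(\theta)=\langle r,g_\theta\rangle_{\cH}$. Then $\mathcal K=\cT(I-\Delta)^m$ is an isomorphism from $H_*^m$ onto $H_*^a$. The functions $W_h=\mathcal K\cT\nu_h$ tend to zero weakly in $H^a$, and therefore in $C^\kappa$.

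Let $\zeta\in C_c^\infty(O)$ equal one near $z$, and regard it as an even function on $\Sph^d$. By the asymptotics of the eigenvalues, $\mathcal K\cT$ is a multiple of $(I-\Delta)^{-a}$ plus a compact operator from $H_*^{-a}$ to $H_*^a$. The pseudodifferential operator $(I-\Delta)^{-a}$ has a smooth kernel off the diagonal. Since $\nu_h$ is weakly null and its support shrinks to $\pm z$, it follows that $(1-\zeta)W_h\to0$ in $H^a$. Put
\[
 U=\zeta W_h,\qquad r=\mathcal K^{-1}U,\qquad u=v+r .
\]
Then $\|r-s_h\|\to0$. Since $U$ vanishes on $X$, we have $r\perp V_X$. Thus $v_X=v$ and $e(X)=\|r\|^2\to1$. Also $e_{\kappa+2}\le\|u-s_h\|^2\to\|v\|^2$. So $e_{\kappa+2}\le\eps\,e(X)$ for small $h$.

\textbf{Step 2: stability.}
Let $X'$ be a $(\kappa+1)$-exchange of $X$, let $g\in V_{X'}$, and put $w=g-v$. Then
\begin{equation}\label{eq:change}
 \|u-g\|^2-e(X)=\|w\|^2-2\langle\mu_w,U\rangle .
\end{equation}
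If $X'$ avoids $O$, the last term vanishes. Otherwise $X'$ has at most $N-1$ points outside $O$. Fix disjoint neighbourhoods of the $N$ points of $X$ that avoid $O$. Then $X'$ misses one of them, and testing $\mu_w$ against a bump there gives $\|w\|\ge c_v>0$. The constant $c_v$ does not depend on $h$ or $g$.

The measure $\mu_w$ has at most $\kappa+1$ atoms in $2O$. The Kergin interpolant $P\in\Pi_\kappa$ of $U$ at these points has coefficients bounded by $C\|U\|_{C^\kappa}$, whatever their positions. This follows from its expression through averages of derivatives of order at most $\kappa$ over simplices \cite{Micchelli}. If $\zeta'\in C_c^\infty(2O)$ equals one on $O$, then
\[
 |\langle\mu_w,U\rangle|=|\langle\mu_w,\zeta'P\rangle|\le C\|U\|_{C^\kappa}\|w\| .
\]
For small $h$ this is at most $c_v\|w\|/2$, and \eqref{eq:change} is nonnegative.
\end{proof}

\subsection{The orthogonal greedy algorithm}

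We superpose the two hard functions of \cite{Wang} at different scales. A row of bumps keeps the selected correlations large for $n$ steps. A much narrower bump carries most of the norm. To resolve the narrow bump, the OGA would have to choose many nearly redundant neurons. With such large correlations, those choices would remove more energy than the target has.

\begin{proof}[Proof of Theorem~\ref{thm:besov}\textup{(ii)}]
\textbf{Step 1: the target.}
Put $\tau'=2\tau+k-k_0$, so that $2(\tau'-\tau)=2\beta+d-1$. For a small $\eps>0$ let
\[
 h=n^{-1/d-2\eps},\qquad\delta_*=n^{-\eps}h^{\tau'+1/p},\qquad
 \rho=\delta_*^{1/\tau'},\qquad h_1=n^{-2\eps}\rho .
\]
Let $\psi\in C_c^\infty(B_1)$ be radial and nonzero, with vanishing moments of all orders up to $\tau'$. A high power of the Laplacian of a radial bump will do. Let $x_i=(in^\eps h,0,\dots,0)$ for $1\le i\le K$, where $K\simeq(n^\eps h)^{-1}$ is chosen so that all $x_i$ lie in $\frac14B$. Set
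\[
 f=f^{(0)}+f^{(1)},\qquad
 f^{(0)}=h^{k_0+1/p}\sum_{i=1}^K\psi\Bigl(\frac{x-x_i}h\Bigr),\qquad
 f^{(1)}=h_1^{k_0}\psi\Bigl(\frac x{h_1}\Bigr).
\]
For large $n$ the support of $f$ lies in $\frac12B$. The bumps $h^{k_0}\psi(\cdot/h)$ are uniformly bounded in $B^{k_0+d/p}_{p,q}$. Since $Kh\le1$, the $p$-triangle inequality on each Littlewood--Paley block shows that $f$ is uniformly bounded there too; see \cite[Section~2]{Wang}. The OGA is homogeneous, so it suffices to treat this $f$.

In $H^m(\Omega)$, the norms of $f^{(0)}$ and $f^{(1)}$ are $O(h^{\tau+1/p-1/2})$ and $O(h_1^\tau)$. Because $\tau/(p\tau')\le1/(2p)<1/p-1/2$, for small $\eps$ we have
\begin{equation}\label{eq:total}
 \|f\|_{H^m(\Omega)}\lesssim h_1^\tau .
\end{equation}
Below, a quantity is called negligible if it is $O(n^{-L})$ for every $L$, uniformly over all runs and all steps $j\le n$.

\textbf{Step 2: the correlations stay large.}
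Let $r_j=f-f_j$ and $\delta_j=\sup_\vartheta|\langle r_j,\sigma_\vartheta\rangle|$. We prove by induction that, for large $n$,
\[
 \delta_j\ge\delta_*,\qquad0\le j\le n .
\]
Assume this for all indices below $j$. Let $d_l$ be the distance from $\sigma_{\vartheta_l}$ to the trial space of step $l-1$. Step $l$ lowers the squared error by $\langle r_{l-1},\sigma_{\vartheta_l}\rangle^2/d_l^2$. Hence \eqref{eq:total} gives
\begin{equation}\label{eq:budget}
 \sum_{l\le j}d_l^{-2}\lesssim h_1^{2\tau}\delta_*^{-2}.
\end{equation}
In particular $d_l\gtrsim\delta_*$. By \eqref{eq:flip} and the H\"older continuity of the neurons, the points $\pm\vartheta_l$, $l\le j$, are $c\delta_*^2$-separated. Lemma~\ref{lem:weights} then bounds the coefficients of $f_j$ on $B$ by a fixed power of $n$. Apply Lemma~\ref{lem:packet} to the neurons, and integrate by parts in the polynomial term. For fixed $\tilde\chi\in C_c^\infty(B)$ and $\tilde\varphi\in\mathcal S_0$, and for $h'\in\{h,h_1\}$, we find that
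\begin{equation}\label{eq:far}
 \cR_{h'}^{\tilde\varphi}(\tilde\chi f_j)(\vartheta)\ \text{is negligible if }
 \dist(\vartheta,\pm\vartheta_l)\ge\tfrac14n^\eps h'\ \text{for all }l\le j .
\end{equation}

Let $\Psi(s)=\int\psi(y)\varphi(y_1+s)\,dy$. This is a nonzero element of $\mathcal S_0$, because $\widehat\psi$ is radial, analytic and nonzero. Choose $s_*$ with $\Psi^{(2m)}(s_*)\ne0$. Let $\omega$ run through a maximal $n^\eps h$-separated set of directions with first coordinate at least $\frac12$, and let $b=\omega\cdot x_i-s_*h$ with $i\le K$. The resulting points $(\omega,b)$ are $\frac12n^\eps h$-separated, and there are at least $cn^{1+\eps d}>2n$ of them. So one of them satisfies the distance condition in \eqref{eq:far} with $h'=h$. Let $\Phi=\Phi_{h,\omega,b}$ for this point.

Move all derivatives in the inner product onto $\Phi$. Then \eqref{eq:far} shows that $\langle f_j,\Phi\rangle$ is negligible. With $c_l(\omega)=\sum_{|\alpha|=l}\omega^{2\alpha}\simeq1$, radial symmetry gives
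\[
 \langle f^{(0)},\Phi\rangle
 =h^{k_0+1/p+d}\sum_{l=0}^m(-1)^lc_l(\omega)h^{-2l}\sum_{i'=1}^K\Psi^{(2l)}\Bigl(\frac{\omega\cdot x_{i'}-b}h\Bigr).
\]
For $i'\ne i$ the argument has size at least $cn^\eps|i'-i|$. So the term $l=m$, $i'=i$ dominates, and $|\langle f^{(0)},\Phi\rangle|\simeq h^{k_0+1/p+d-2m}$. The vanishing moments give
\[
 |\langle f^{(1)},\Phi\rangle|\lesssim h_1^{k_0+d}h^{-2m}(h_1/h)^{\tau'} .
\]
This is of smaller order, since $(h_1/h)^{\tau'}\le h^{1/p}$ and $h_1/h\to0$. Lemma~\ref{lem:detect} now yields
\[
 \delta_j\log n\gtrsim h^{k+k_0+1/p+d-2m}=h^{\tau'+1/p}=n^\eps\delta_* .
\]
The constant does not depend on $j$, so the induction closes for large $n$. In particular, \eqref{eq:budget} and \eqref{eq:far} hold with $j=n$.

\textbf{Step 3: few balls are crowded.}
Take $\simeq\rho^{1-d}$ disjoint balls of radius $\rho$ in $\Sph^{d-1}\times\R$, centred on $\Sph^{d-1}\times\{0\}$. Call a ball crowded if it contains at least $\lceil\log(1/\rho)\rceil$ of the points $\pm\vartheta_l$, $l\le n$. By Lemma~\ref{lem:crowd}, each crowded ball gives an index $l$ with $d_l\lesssim\rho^\beta$. An index arises from at most two balls. By \eqref{eq:budget}, the number of crowded balls is at most
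\[
 C\rho^{2\beta}h_1^{2\tau}\rho^{-2\tau'}=Cn^{-4\eps\tau}\rho^{1-d}.
\]
Thus at least half of the balls are not crowded.

Take a ball that is not crowded, and consider the directions $\omega$ for which $(\omega,0)$ lies in the concentric ball of radius $\rho/2$. Among these, the directions with $(\omega,0)$ within $n^\eps h_1$ of some $\pm\vartheta_l$ have measure
\[
 O\bigl((n^\eps h_1)^{d-1}\log n\bigr)=o(\rho^{d-1}).
\]
So there is a set $S\subset\Sph^{d-1}$ of measure at least $c>0$ such that $(\omega,0)$ has distance at least $n^\eps h_1$ from all $\pm\vartheta_l$ whenever $\omega\in S$.

\textbf{Step 4: the narrow bump is missed.}
Let $\omega\in S$ and $|b|\le h_1$. By \eqref{eq:far}, $\cR_{h_1}(\chi_0f_n)(\omega,b)$ is negligible. So is $\cR_{h_1}f^{(0)}(\omega,b)$, because each integration by parts gains the factor $h_1/h$, a negative power of $n$. On the other hand,
\[
 \cR_{h_1}f^{(1)}(\omega,b)=h_1^{k_0+d}\,\Psi(-b/h_1),
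\]
and the analytic function $\Psi$ does not vanish identically on $[-1,1]$. Hence $\|\cR_{h_1}(\chi_0r_n)\|_{L^2}\gtrsim h_1^{k_0+d+1/2}$. By \eqref{eq:plancherel},
\[
 \|r_n\|_{H^m(\Omega)}\gtrsim h_1^\tau=n^{-\Gamma_{\rm OGA}-O(\eps)} .
\]
Choosing $\eps$ small proves the lower bound.

Finally, $\Gamma_{\rm OGA}\le(\tau+\frac1{2p})/d$. This is less than $(\tau+1/p-1/2)/d$ because $p<1$, and it is less than $\tau/(d-1)$ when $p>(d-1)/(2\tau)$.
\end{proof}

\section*{Conclusion}

On the sphere, in fixed dimension and for admissible energies, a constant factor in width makes the exchange of boundedly many neurons instance optimal. On bounded domains the same method, with an extension penalty and a higher activation degree, reaches Wang's exponent up to an arbitrarily small loss. The OGA does not reach it in the range of Theorem~\ref{thm:besov}(ii).

Three questions remain open. For $k-m\ge2$, the least sufficient exchange size is only known to lie between $k-m+2$ and $\binom{d+k-m}{d}$. We do not know whether a method of this kind attains $\Gamma$ with $k=k_0$. The arithmetic cost of a step, and the effect of quadrature and sampling errors, also remain to be analysed.

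\end{document}
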